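\documentclass[12pt,draftcls,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,cite}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\DeclareMathOperator{\NetReg}{Net-Reg}
\DeclareMathOperator{\CCV}{Net-CCV}
\DeclareMathOperator{\vol}{vol}
\newcommand{\X}{\mathbb{X}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\allowdisplaybreaks

\title{\LARGE\bf Distributed Online Convex Optimization with Adversarial Constraints: Logarithmic Bounds without Strong Convexity and Tight Trade-offs under Slater's Condition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies distributed online convex optimization with adversarial constraints under Slater's condition. Over $T$ rounds, Yi et al.\ obtained $\cO(T^{\max\{c,1-c\}})$ network regret with $\cO(T^{1-c})$ network cumulative constraint violation, where $c$ is a trade-off parameter, and $\cO(\log T)$ for both if every local loss is strongly convex. We prove a dimension-free bound that contains these rates and depends only on how the hindsight objective grows on the feasible set. Quadratic growth suffices for $\cO(\log T)$ regret and violation, even if every loss is linear. Growth of order $q>2$ gives $\cO(T^{(1-c)(1-2/q)})$ violation at $\cO(T^c)$ regret for $c\in[1/2,1)$. With no growth condition, a second algorithm keeps this regret and reduces the violation from $\cO(T^{1-c})$ to $\cO(\sqrt p\log(1+T^{1-c}/\sqrt p))$ in dimension $p$. Lower bounds for deterministic algorithms match the three violation bounds up to constant factors, including their dependence on the size and latency of the network. The dimension-free bounds are tight in high dimension, and the last bound is tight whenever $p\ge40\log\log T$.
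\end{abstract}

\section{INTRODUCTION}
In online convex optimization, a learner repeatedly commits to a point $x_t$ of a convex set in $\R^p$ and only then sees a convex loss $l_t$. Its regret is the amount by which $\sum_{t=1}^Tl_t(x_t)$ exceeds the total loss of the best fixed point. Gradient descent has $\cO(\sqrt T)$ regret \cite{zinkevich}, and $\cO(\log T)$ regret for strongly convex losses \cite{hak}.

\subsection{Online Convex Optimization with Adversarial Constraints}
In the constrained problem, a convex constraint $g_t(x)\le\mathbf0$ arrives together with each loss, and the benchmark must satisfy all of them. Early work allowed violations to cancel across rounds \cite{mahdavi,neely}. The cumulative constraint violation $\sum_t\|[g_t(x_t)]_+\|$, which forbids cancellation, goes back to \cite{yuan}. At $\cO(\sqrt T)$ regret, it was bounded by $\cO(T^{3/4})$ in \cite{guo} and by $\cO(\sqrt T\log T)$ in \cite{sv24}.

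More recent results make use of the dimension. Sinha and Vaze \cite{sv25} obtained $\tilde\cO(\sqrt{pT}+T^c)$ regret with $\tilde\cO(pT^{1-c})$ violation. For $p=2$, Balasundaram et al.\ \cite{bala} obtained $\cO(\sqrt T)$ regret with $\cO(T^{1/3})$ violation. Sarkar and Chakrabartty \cite{sarkar}, improving the dimension dependence in work of Sarkar and Sinha, bounded both measures by $\cO(\sqrt{Tp\log p})$ for convex losses and by $\cO(p\log p\,\log T)$ for strongly convex losses. The results in \cite{guo,sv24,sv25,bala,sarkar} do not need Slater's condition.

\subsection{Distributed Online Convex Optimization with Adversarial Constraints}
In the distributed problem, the losses and constraints are divided among $n$ agents. The bounds $\cO(T^{\max\{c,1-c\}})$ on regret and $\cO(T^{1-c/2})$ on violation were proved in \cite{yi21}. The work closest to ours is that of Yi et al.\ \cite{yi23}. They showed that Slater's condition lowers the violation to $\cO(T^{1-c})$, and that both measures become $\cO(\log T)$ if, in addition, each local loss is strongly convex. Later work treats bandit feedback \cite{zhang} and nonseparable couplings \cite{pan}, without lowering these rates.

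The bounds of \cite{yi23} do not depend on $p$, and they leave two questions. {\it Is strong convexity of the losses needed for dimension-free logarithmic violation? What is the smallest violation that Slater's condition allows at a given regret?}

\subsection{Main Contributions}
We answer the first question negatively. We answer the second for deterministic algorithms, except in very low dimension.
\begin{itemize}
\item Theorem~\ref{th:main} holds under the assumptions of \cite[Theorem~2]{yi23}. It replaces the term $T^c$ in the regret bound of that theorem by an instance-dependent term which is never larger in order and may vanish. Smaller stepsizes, and hence smaller violation, then become possible.
\item Theorem~\ref{th:growth} deduces dimension-free $\cO(\log T)$ regret and violation from quadratic growth of the hindsight problem. This is strictly weaker than the hypothesis of \cite[Theorem~4]{yi23}, since the curvature may come from other agents, from other rounds, or from the constraints alone. The theorem covers all growth orders between the two cases of \cite{yi23}.
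\item Theorem~\ref{th:dim} needs no growth condition. For $c\ge1/2$, it replaces the violation $T^{1-c}$ of \cite[Theorem~2]{yi23} by $\sqrt p\log(1+T^{1-c}/\sqrt p)$, which is smaller for every $p$.
\item Theorem~\ref{th:lower} gives matching lower bounds. In particular, a dimension-free improvement of $T^{1-c}$ is impossible without a further condition on the instance.
\end{itemize}
TABLE~\ref{tab} compares the rates.

\begin{table}[t]
\caption{Bounds for adversarial constraints, with $c\in[1/2,1)$ and network factors omitted.}\label{tab}
\centering\scriptsize
\begin{tabular}{c|c|c|c|c|c}
\hline
Reference&Problem type&Losses&Slater&Regret&Cumulative violation\\\hline
\cite{sv24}&Centralized&Convex&No&$\cO(\sqrt T)$&$\cO(\sqrt T\log T)$\\
\cite{sv25}&Centralized&Convex&No&$\tilde\cO(\sqrt{pT}+T^c)$&$\tilde\cO(pT^{1-c})$\\
\cite{bala}&Centralized&Convex, $p=2$&No&$\cO(\sqrt T)$&$\cO(T^{1/3})$\\
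\cite{sarkar}&Centralized&Strongly convex&No&$\cO(p\log p\,\log T)$&$\cO(p\log p\,\log T)$\\\hline
\cite{yi23}&Distributed&Convex&Yes&$\cO(T^c)$&$\cO(T^{1-c})$\\
&&Strongly convex&Yes&$\cO(\log T)$&$\cO(\log T)$\\\hline
This paper&Distributed&Convex, quadratic growth&Yes&$\cO(\log T)$&$\cO(\log T)$\\
&&Convex, growth order $q>2$&Yes&$\cO(T^c)$&$\cO(T^{(1-c)(1-2/q)})$\\
&&Convex&Yes&$\cO(T^c)$&$\cO(\sqrt p\log(1+T^{1-c}/\sqrt p))$\\\hline
\end{tabular}
\end{table}

\noindent{\bf Outline}: Section~\ref{sec:prob} states the problem and Section~\ref{sec:alg} describes the algorithms. Section~\ref{sec:main} presents the bounds, Section~\ref{sec:ex} gives two examples, and Section~\ref{sec:con} concludes. The Appendix contains the proofs.

\noindent{\bf Notations}: We write $[n]=\{1,\dots,n\}$, $\|\cdot\|$ for the Euclidean and spectral norms, $[\,\cdot\,]_+$ for the componentwise positive part, and $\mathcal P_\X$ for the projection onto $\X$. The closed unit ball of $\R^d$ is $\mathbb B^d$. A subgradient of $f$ is denoted by $\nabla f$; for vector-valued $f$, the rows of $\nabla f$ are subgradients of the components.

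\section{Problem Formulation}\label{sec:prob}
In round $t$, agent $i\in[n]$ communicates with its neighbors, chooses $x_{i,t}$ in a known set $\X\subseteq\R^p$, and then privately learns functions $l_{i,t}:\R^p\to\R$ and $g_{i,t}:\R^p\to\R^{m_i}$. Any common regularizer is included in $l_{i,t}$. Let $l_t=\frac1n\sum_il_{i,t}$, let $g_t$ stack the $g_{i,t}$, and let $\cX_t=\{x\in\X:g_s(x)\le\mathbf0,\ \forall s\in[t]\}$. As in \cite{yi23}, the performance measures are
\begin{align*}
\NetReg(T)&=\frac1n\sum_{i=1}^n\sum_{t=1}^Tl_t(x_{i,t})-\min_{x\in\cX_T}\sum_{t=1}^Tl_t(x),\\
\CCV(T)&=\frac1n\sum_{i=1}^n\sum_{t=1}^T\|[g_t(x_{i,t})]_+\|.
\end{align*}

\subsection{Graph Theory}
In round $t$, messages cross one edge of a directed graph $\mathcal G_t$. For a positive integer $\Delta$, we say that the network has \emph{latency} $\Delta$ if whatever one agent knows at the end of any round $t$ can be relayed to all agents by the end of round $t+\Delta$. In \cite{yi23}, the union of any $B$ consecutive graphs is strongly connected. A relayed message then reaches a new agent in every $B$ rounds until all have it, so one may take $\Delta=nB$. We do not use mixing matrices.

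\subsection{Growth Defect}
Let $\Phi_t=\frac1t\sum_{s=1}^tl_s$, and fix a minimizer $x_t^*$ of $\Phi_t$ over $\cX_t$. For $\mu>0$, the \emph{growth defect} of this hindsight problem is
\begin{equation}\label{eq:defect}
\delta_t(\mu)=\max_{x\in\cX_t}\big\{\mu\|x-x_t^*\|^2-\Phi_t(x)+\Phi_t(x_t^*)\big\}.
\end{equation}
It is nonnegative and continuous in $\mu$. It vanishes exactly when $\Phi_t$ grows quadratically, with modulus $\mu$, on the feasible set.

\subsection{Assumptions}
\begin{assumption}\label{as:fun}
The set $\X$ is closed and convex, with diameter at most $D$. The functions $l_{i,t}$ and the components of $g_{i,t}$ are convex, and $\|\nabla l_{i,t}\|\le G_1$ and $\|\nabla g_{i,t}\|\le G_2$ on $\X$.
\end{assumption}
\begin{assumption}\label{as:net}
The network has latency $\Delta$.
\end{assumption}
\begin{assumption}[Slater's condition]\label{as:slater}
For some $x_s\in\X$ and $\epsilon_s>0$, every component of every $g_t(x_s)$ is at most $-\epsilon_s$.
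\end{assumption}
These assumptions follow from those of \cite[Theorem~2]{yi23}. The agents know $n,\Delta,D,G_1,G_2$ and their own indices, but not $T$, $x_s$ or $\epsilon_s$. For the upper bounds we translate and rescale so that
\[
\mathbf0\in\X,\qquad D=G_1=G_2=1,
\]
and let $\epsilon$ be the smaller of $1$ and the rescaled $\epsilon_s$. Then $\delta_t(\mu)\le\mu$. The next assumption is used only where stated.
\begin{assumption}[Growth of order $q$]\label{as:growth}
For some $q\in[2,\infty)$ and $\kappa\in(0,1]$, we have $\Phi_t(x)-\Phi_t(x_t^*)\ge\kappa\|x-x_t^*\|^q$ for all $t$ and $x\in\cX_t$. The value $q=\infty$ means that nothing is assumed.
\end{assumption}
The constants in $\cO(\cdot)$ and $\Omega(\cdot)$ may depend on $D,G_1,G_2,\epsilon_s,c,q,\kappa$. They never depend on $T,p,n,\Delta$ or $m_i$.

\section{Algorithm Description}\label{sec:alg}
In both algorithms all agents play the same point, and they share information through queries. A \emph{query} $(x,I)$ consists of a point $x\in\X$ and a set $I$ of completed rounds. Its answer is
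\begin{equation}\label{eq:query}
v=\frac1{n|I|}\sum_{i\in[n],\,t\in I}\nabla l_{i,t}(x),\quad
\theta=\max_{i\in[n],\,t\in I}\|[g_{i,t}(x)]_+\|,\quad
a=\frac{\nabla g_{i',t'}(x)^\top[g_{i',t'}(x)]_+}{\theta},
\end{equation}
where $(i',t')$ is the lexicographically first maximizer, and $a=\mathbf0$ if $\theta=0$. Each agent contributes a packet of $2p+1$ numbers, so relaying the packets gives every agent the answer within $\Delta$ rounds. At most two queries are active at once, and a message holds $\cO(np)$ numbers. If the agents take turns in having their packets relayed, messages hold $\cO(p)$ numbers as in \cite{yi23}, and the upper bounds hold with $n\Delta$ in place of $\Delta$.

Given an answer at $y$, the \emph{gradient step} with stepsize $\eta$ is
\begin{equation}\label{eq:step}
S_\eta(y)=\mathcal P_\X\big(y-\eta v-\tfrac12\theta a\big).
\end{equation}
This is a Euclidean form of the update in \cite{yi23}, applied to the most violated constraint. It is closely related to Polyak feasibility steps \cite{nedic,hutch}.

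Time is divided into \emph{blocks} of $\Delta$ rounds, and two consecutive blocks form a \emph{stage}. We absorb the delay by interleaving two learners, as in \cite{wo}. Learner $b\in\{1,2\}$ chooses the point $x$ played throughout block $b$ of each stage. The query formed by $x$ and that block is answered while the other learner plays. In the first stage the agents play $\mathbf0$. For $j\ge0$, let $t_j=2^{j+1}\Delta$. \emph{Epoch} $j$ consists of the rounds $t_j+1,\dots,t_{j+1}$, which make up $2^j$ stages.

Under Slater's condition, the violation of \eqref{eq:step} is controlled by the sum of the stepsizes \cite{yi23}. Small steps, however, respond slowly when the hindsight minimizer moves. Algorithm~\ref{alg:replay} therefore runs \eqref{eq:step} a second time on stored functions, and starts each epoch near a recent hindsight minimizer. If the minimizer then moves far, its new position has done badly in the past, and this pays for the slow response. The argument combines the be-the-leader decomposition \cite{kv} with doubling epochs \cite{hk}. The points $z$ are never played, so their violations cost nothing.

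\begin{algorithm}[t]
\caption{Distributed Online Gradient Descent with Replay}\label{alg:replay}
\begin{algorithmic}
\STATE \textbf{Input}: numbers $\mu_j\in(0,1]$, with $\mu_j$ known to all agents by the end of round $t_j+\Delta$.
\STATE \textbf{Initialize}: $\hat x_0=\mathbf0$ and $\mu_{-1}=1$.
\FOR{epoch $j=0,1,\dots$}
\STATE Set $L=2^j$, $\bar\mu_j=\min\{\mu_{j-1},\mu_j\}$, $\eta=5/(\bar\mu_jL)$, $y^1=y^2=\hat x_j$, and $z=\mathbf0$.
\FOR{stage $k=1,\dots,L$}
\STATE For $b=1,2$, play $y^b$ in block $b$, and set $y^b\leftarrow S_\eta(y^b)$ when its answer arrives.
\STATE In parallel, query $(z,[t_j])$ and set $z\leftarrow S_{1/(\mu_j(k+1))}(z)$.
\ENDFOR
\STATE Set $\hat x_{j+1}=z$ and discard the pending answer.
\ENDFOR
\end{algorithmic}
\end{algorithm}

Algorithm~\ref{alg:centroid} exploits the dimension instead. Each learner keeps a convex body $K$ containing the feasible set, and a quadratic $\Psi$ with Hessian $\lambda I$. The value $\Psi(u)$ is a lower bound on the regret that the learner can still afford against $u$. With $\nu=2p+2$, define
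\begin{equation}\label{eq:Z}
Z(K,\Psi)=\int_K\Psi(u)^{-\nu}du,\qquad
y(K,\Psi)=\frac{\int_Ku\,\Psi(u)^{-\nu-1}du}{\int_K\Psi(u)^{-\nu-1}du}.
\end{equation}
A violation at this centroid removes a fixed fraction of $Z$, as in center-of-gravity cutting-plane methods \cite{bv,gollapudi}. Once $\Psi$ is large on the whole feasible set, the learner can afford small gradient steps and switches to them.

The centroid $y$ may lie outside $\X$, and we handle this by a device of Cutkosky \cite{cutkosky}. The agents play and query $x=\mathcal P_\X(y)$. Let $e=(y-x)/\|y-x\|$, with $e=\mathbf0$ if $y=x$. The \emph{corrected answer} replaces each $w\in\{v,a\}$ by $\tilde w=w+[-\ip we]_+e$.

\begin{algorithm}[t]
\caption{Distributed Online Centroid--Gradient Method (one of the two learners)}\label{alg:centroid}
\begin{algorithmic}
\STATE \textbf{Input}: $c\in[1/2,1)$. \textbf{Initialize}: $\Psi=0$ and $K=2\mathbb B^p$.
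\FOR{epoch $j=0,1,\dots$}
\STATE Set $L=2^j$, $H=\max\{L^c,L/\sqrt p\}$, and $\Psi\leftarrow\Psi+3L^c$.
\WHILE{stages remain in the epoch and $\min_{K\cap\X}\Psi<3H$}
\STATE As long as $\min_K\Psi\ge4\lambda$, add $\frac\lambda2(\|u\|^2-4)$ to $\Psi(u)$, which doubles $\lambda$.
\STATE Set $y=y(K,\Psi)$, play $\mathcal P_\X(y)$, and obtain the corrected answer $(v,\theta,a)$.
\STATE Set $\Psi(u)\leftarrow\Psi(u)+\ip v{u-y}+2/\lambda$ and $K\leftarrow\{u\in K:\theta+\ip a{u-y}\le0\}$.
\ENDWHILE
\IF{stages remain in the epoch}
\STATE Play them by the gradient steps $S_{1/H}$, starting from $\mathbf0$.
\STATE Then reset $\Psi(u)=H(1+\|u\|^2/2)$ and $K=2\mathbb B^p$.
\ENDIF
\ENDFOR
\end{algorithmic}
\end{algorithm}

Both algorithms need more resources than that of \cite{yi23}. In Algorithm~\ref{alg:replay} each agent stores and re-evaluates its own past functions. Algorithm~\ref{alg:centroid} evaluates \eqref{eq:Z} exactly, and we make no claim about its running time.

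\section{Performance Analysis}\label{sec:main}
Throughout, $T>2\Delta$ and $J$ is the largest index with $t_J<T$. Thus $2^{J+1}<T/\Delta$.

\subsection{Preliminary Results}
Given a point $y$ and a triple $(v,\theta,a)$, write $\varphi(u)=\theta+\ip a{u-y}$. We call the triple \emph{valid at $y$} if $\|v\|\le1$, $\|a\|\le1$, $\theta\in[0,1]$, and either $(\theta,a)=(0,\mathbf0)$, or $\theta>0$ and $\varphi(x_s)\le-\epsilon$. The first lemma reduces the problem to valid triples and analyzes the gradient step.

\begin{lemma}\label{le:basic}
Let Assumptions~\ref{as:fun}--\ref{as:slater} hold.

(i) Let $y\in\R^p$ and $x=\mathcal P_\X(y)$. The corrected answer to $(x,I)$, which equals \eqref{eq:query} if $y\in\X$, is valid at $y$. For $u\in\cX_{\max I}$ it satisfies $\varphi(u)\le0$ and
\begin{equation}\label{eq:reduce}
\sum_{t\in I}(l_t(x)-l_t(u))\le|I|\ip v{y-u},\qquad
\sum_{t\in I}\|[g_t(x)]_+\|\le\sqrt n\,|I|\,\theta.
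\end{equation}

(ii) Let $y_1\in\X$ and $y_{k+1}=S_\eta(y_k)$, with valid triples. If $u\in\X$ and $\varphi_k(u)\le0$ for $k\in[r]$, then
\begin{equation}\label{eq:gd}
\sum_{k=1}^r\ip{v_k}{y_k-u}\le\frac{\|y_1-u\|^2}{2\eta}+r\eta,\qquad
\sum_{k=1}^r\theta_k\le\frac{1+4r\eta}{\epsilon}.
\end{equation}
\end{lemma}
\begin{proof}See Appendix~\ref{ap:basic}.\end{proof}

The defect \eqref{eq:defect} says nothing about infeasible points, which the replay visits. Slater's condition closes this gap.
\begin{lemma}\label{le:replay}
Under Assumptions~\ref{as:fun}--\ref{as:slater}, Algorithm~\ref{alg:replay} satisfies, for all $j\ge0$,
\[
\|\hat x_{j+1}-x_{t_j}^*\|^2\le\frac{\delta_{t_j}(\mu_j)}{\mu_j}+\frac{20}{2^j\mu_j^2\epsilon^2}.
\]
\end{lemma}
\begin{proof}See Appendix~\ref{ap:replay}.\end{proof}

The last lemma shows that a loss never increases $Z$ and that a violation decreases it.
\begin{lemma}\label{le:pot}
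Let $\Psi$ be a quadratic with Hessian $\lambda I$, $\lambda>0$, that is positive on a convex body $K$, and let $y=y(K,\Psi)$. Let $\|v\|,\|a\|\le1$ and $\theta\ge0$. Put $\Psi^+(u)=\Psi(u)+\ip v{u-y}+2/\lambda$, and suppose that $K^+=\{u\in K:\varphi(u)\le0\}$ has nonempty interior. Then $\Psi^+>0$ on $K$ and $Z(K^+,\Psi^+)\le Z(K,\Psi)$. If $\theta>0$, then
\begin{equation}\label{eq:drop}
\log\frac{Z(K,\Psi)}{Z(K^+,\Psi^+)}\ge\max\Big\{\frac15,\ \frac{p\lambda\theta^2}{8\min_{K^+}\Psi^+}\Big\}.
\end{equation}
\end{lemma}
\begin{proof}See Appendix~\ref{ap:pot}.\end{proof}

\subsection{Convex Scenario}
\begin{theorem}\label{th:main}
Under Assumptions~\ref{as:fun}--\ref{as:slater}, Algorithm~\ref{alg:replay} with any $\mu_j\in(0,1]$ satisfies
\begin{subequations}
\begin{align}
\NetReg(T)&\le\sum_{j=0}^J\Big(\frac{50\Delta}{\epsilon^2\mu_j}+2t_j\,\delta_{t_j}(\mu_j)\Big),\label{eq:mainR}\\
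\CCV(T)&\le\frac{90\sqrt n\,\Delta}{\epsilon}\sum_{j=0}^J\frac1{\mu_j}.\label{eq:mainV}
\end{align}
\end{subequations}
\end{theorem}
\begin{proof}See Appendix~\ref{ap:main}.\end{proof}

The choice $\mu_j=2^{-(1-c)j}$ and the trivial estimate $\delta_t(\mu)\le\mu$ give the rates of \cite[Theorem~2]{yi23}. The dependence on the network is also better. For $c=1/2$ and $\Delta=nB$, the bounds are $\cO(\sqrt{nBT})$ and $\cO(n\sqrt{BT})$. The explicit bounds in \cite{yi23} are of order $n^6B^2w^{-2}\sqrt T$ and $n^4Bw^{-1}\sqrt T$, where $w$ is the lower bound on the positive mixing weights. On the other hand, \eqref{eq:mainR} involves $\epsilon$, whereas the regret bounds of \cite{yi23} and of Theorem~\ref{th:dim} do not.

\subsection{Growth Condition Scenario}
Let $F(s)=(T/\Delta)^s$ for $s>0$, and $F(0)=\log(T/\Delta)$.
\begin{theorem}\label{th:growth}
Let Assumptions~\ref{as:fun}--\ref{as:growth} hold with $q\in[2,\infty]$. Let $c\in[0,1)$ and $\beta=(1-c)(1-2/q)$. Then Algorithm~\ref{alg:replay} with $\mu_j=\kappa^{2/q}2^{-\beta j}$ satisfies
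\begin{equation}\label{eq:growth}
\NetReg(T)=\cO\big(\Delta F(\max\{c,\beta\})\big),\qquad
\CCV(T)=\cO\big(\sqrt n\,\Delta F(\beta)\big).
\end{equation}
In particular, $q=2$ and $c=0$ give $\cO(\Delta\log(T/\Delta))$ regret and $\cO(\sqrt n\,\Delta\log(T/\Delta))$ violation.

If the agents may relay the functions themselves, they can instead use
\begin{equation}\label{eq:tune}
\mu_j=\max\big\{\mu\in(0,1]:2^j\delta_{t_j}(\mu)\le\max\{2^{cj},1/\mu\}\big\}.
\end{equation}
This rule involves neither $q$ nor $\kappa$, and it gives \eqref{eq:growth} with $\min\{\beta,1/2\}$ in place of $\beta$.
\end{theorem}
\begin{proof}See Appendix~\ref{ap:growth}.\end{proof}

Strongly convex local losses satisfy Assumption~\ref{as:growth} with $q=2$, and together with bounded subgradients they force $\X$ to be bounded. Hence Theorem~\ref{th:growth} contains the logarithmic rates of \cite[Theorem~4]{yi23} under Slater's condition. With \eqref{eq:tune} and $c=0$, a single algorithm has $\cO(\sqrt T)$ regret and violation on all instances, and $\cO(\log T)$ on those with quadratic growth. With the prescribed $\mu_j$, it is enough that Assumption~\ref{as:growth} hold for $t\ge T_0$, since the earlier defects add at most $4T_0$ to \eqref{eq:mainR}.

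\subsection{Dimension-Dependent Scenario}
\begin{theorem}\label{th:dim}
Under Assumptions~\ref{as:fun}--\ref{as:slater}, Algorithm~\ref{alg:centroid} with $c\in[1/2,1)$ satisfies, for an absolute constant $C$,
\begin{subequations}
\begin{align}
\NetReg(T)&\le51\Delta(T/\Delta)^c,\label{eq:dimR}\\
\CCV(T)&\le\frac{C\sqrt n\,\Delta}{(1-c)\epsilon}\,\sqrt p\,\log\Big(1+\frac{(T/\Delta)^{1-c}}{\sqrt p}\Big).\label{eq:dimV}
\end{align}
\end{subequations}
\end{theorem}
\begin{proof}See Appendix~\ref{ap:dim}.\end{proof}

For a fixed network, \eqref{eq:dimV} is $\cO(T^{1-c})$ uniformly in $p$, and it is $o(T^{1-c})$ as soon as $p=o(T^{2-2c})$.

\subsection{Lower Bounds}
\begin{theorem}\label{th:lower}
Let $n\ge2$, let $T$ be a multiple of $\Delta$, and let $R\ge\Delta$ satisfy $\chi:=T/R\ge5000$. In each case below there is a family of instances satisfying Assumptions~\ref{as:fun}--\ref{as:slater} with the following property. Every deterministic algorithm with $\NetReg(T)\le R$ on the whole family has the stated violation on some member.

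(i) If $R\ge\sqrt{\Delta T}$ and $p\ge40\log\log\chi$, then, with affine losses,
\[
\CCV(T)=\Omega\big(\sqrt n\,\Delta\sqrt p\,\log(1+\chi/\sqrt p)\big).
\]

(ii) If $p\ge40\log\log\chi$, then $\CCV(T)=\Omega(\sqrt n\,\Delta\log\chi)$, with $2$-strongly convex losses.

(iii) If $q\in(2,\infty)$, $\chi^{2-2/q}\le T/\Delta$ and $p\ge\chi^2$, then $\CCV(T)=\Omega(\sqrt n\,\Delta\chi^{1-2/q})$, with growth of order $q$.

The parameters $D,G_1,G_2,\epsilon_s,\kappa$ of the families are absolute constants, or depend only on $q$ in (iii).
\end{theorem}
\begin{proof}See Appendix~\ref{ap:lower}.\end{proof}

The lower bounds allow unlimited computation and message size, and knowledge of $T$. Taking for $R$ the regret bounds above, part (i) matches Theorem~\ref{th:dim}. Part (ii) matches Theorem~\ref{th:growth} for $q=2$, and part (iii) matches it for $2<q<\infty$ and $c\ge\beta$. We do not claim tightness outside the stated ranges of $p$.

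\section{EXAMPLES}\label{sec:ex}
We give two classes of problems with quadratic growth whose local losses need not be strongly convex.

\emph{Regression with few measurements.} Let $l_{i,t}(x)=\frac12\|A_{i,t}x-b_{i,t}\|^2$, where $A_{i,t}$ has fewer than $p$ rows. This is the case in the experiments of \cite{yi23}, which use four rows and $p=10$. No local loss is strongly convex, so only the polynomial bounds of \cite{yi23} apply. If $\frac1{nt}\sum_{i}\sum_{s\le t}A_{i,s}^\top A_{i,s}\succeq2\kappa I$ for all large $t$, then Theorem~\ref{th:growth} and the remark after it give logarithmic regret and violation.

\emph{Convex losses with curved constraints.} Suppose that every constraint component is $\sigma$-strongly convex, and that the constraints matter, in the sense that $\Phi_t(x_t^*)-\min_\X\Phi_t\ge b>0$ for all $t$. The losses may be linear. By Slater's condition the hindsight problem has Lagrange multipliers; let $\Lambda$ be their sum and $\mathcal L$ the Lagrangian. Then $\mathcal L$ is $\sigma\Lambda$-strongly convex, and its minimum over $\X$ is $\Phi_t(x_t^*)$, attained at $x_t^*$. Every constraint component is at most $1$ on $\X$, so $\Phi_t(x_t^*)\le\min_\X\Phi_t+\Lambda$, which gives $\Lambda\ge b$. For $x\in\cX_t$ we obtain
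\[
\Phi_t(x)\ge\mathcal L(x)\ge\Phi_t(x_t^*)+\tfrac12\sigma b\|x-x_t^*\|^2 .
\]
Theorem~\ref{th:growth} again gives logarithmic bounds that do not depend on $p$. That a curved feasible set can stand in for curved losses was shown for a fixed, known set by Huang et al.\ \cite{huang}. Garber \cite{garber} obtained logarithmic regret for certain losses without strong convexity, also on a fixed set.

\section{CONCLUSION}\label{sec:con}
Under Slater's condition, growth of the hindsight problem can replace strong convexity of the losses. Without growth, the optimal violation at regret $R$ is of order $\sqrt n\,\Delta\sqrt p\log(1+T/(R\sqrt p))$ in the range covered by Theorems~\ref{th:dim} and~\ref{th:lower}. We have not treated lower bounds for randomized algorithms, replay with bounded memory, or approximate evaluation of the centroid.

\appendix

\subsection{Useful Lemmas}
We use three classical inequalities.
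\begin{lemma}[Brascamp--Lieb \cite{bl,bobkov}]\label{le:BL}
Let a probability measure on an open convex set have density proportional to $\exp(-V)$, where $V$ is twice continuously differentiable and $\nabla^2V\succ0$. Then $\operatorname{Var}(f)\le\E\ip{(\nabla^2V)^{-1}\nabla f}{\nabla f}$ for every smooth square-integrable $f$.
\end{lemma}
\begin{lemma}[Gr\"unbaum's inequality for log-concave densities \cite{lv}]\label{le:Gr}
Under a log-concave probability density, every closed half-space containing the mean has probability at least $1/\mathrm e$.
\end{lemma}
\begin{lemma}[\v Sid\'ak \cite{sidak}]\label{le:Si}
If $Y_1,\dots,Y_r$ are jointly Gaussian and centered, then $\Pr(|Y_i|\le b,\ \forall i)\ge\prod_i\Pr(|Y_i|\le b)$ for all $b>0$.
\end{lemma}

\subsection{Proof of Lemma~\ref{le:basic}}\label{ap:basic}
\noindent{\bf (i)} First let $y=x$. Clearly $\|v\|,\|a\|\le1$. The inequalities \eqref{eq:reduce} follow from convexity and from $\|[g_t(x)]_+\|^2=\sum_i\|[g_{i,t}(x)]_+\|^2$. If $\theta=0$, then $\varphi\equiv0$. If $\theta>0$, let $\xi=[g_{i',t'}(x)]_+/\theta$. This is a nonnegative unit vector with $\xi^\top g_{i',t'}(x)=\theta$, so convexity gives $\varphi(u)\le\xi^\top g_{i',t'}(u)$. The right side is nonpositive on $\cX_{\max I}$. At $x_s$ it is at most $-\epsilon$, because the entries of $\xi$ sum to at least $1$. In particular, $\theta\le\|x-x_s\|\le1$.

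For $y\ne x$, it suffices to show that $\|\tilde w\|\le\|w\|$ and $\ip{\tilde w}{u-y}\le\ip w{u-x}$ for $u\in\X$. If $\ip we\ge0$, then $\tilde w=w$ and both are immediate. Otherwise $\tilde w$ is the component of $w$ orthogonal to $e$. Since $\ip e{u-x}\le0$,
\[
\ip{\tilde w}{u-y}=\ip{\tilde w}{u-x}=\ip w{u-x}+|\ip we|\ip e{u-x}\le\ip w{u-x}.
\]

\noindent{\bf (ii)} Projection is nonexpansive, and $\|\eta v+\theta a/2\|^2\le2\eta^2+\theta^2/2$. Hence, for $u\in\X$,
\begin{equation}\label{eq:one}
\|S_\eta(y)-u\|^2\le\|y-u\|^2-2\eta\ip v{y-u}+2\eta^2-\tfrac12\theta^2+\theta\varphi(u).
\end{equation}
Summing over the steps gives the first bound in \eqref{eq:gd}. Taking $u=x_s$, as in \cite{yi23}, gives $\epsilon\sum_k\theta_k\le1+2r\eta+2r\eta^2$. This proves the second bound for $\eta\le1$. For $\eta>1$ it follows from $\theta_k\le1$.

\subsection{Proof of Lemma~\ref{le:replay}}\label{ap:replay}
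Write $\Phi,x^*,\mu,\delta,L$ for $\Phi_{t_j},x^*_{t_j},\mu_j,\delta_{t_j}(\mu_j),2^j$. Let $z_k$ be the point queried in stage $k$, let $(v,\theta,a)$ be the answer, and put $d_k=\|z_k-x^*\|$.

Every constraint component from the rounds $[t_j]$ is at most $\theta$ at $z_k$. Hence $z'=(\epsilon z_k+\theta x_s)/(\epsilon+\theta)$ lies in $\cX_{t_j}$, and $\|z'-z_k\|\le\theta/\epsilon$. The function $\Phi-\mu\|\cdot-x^*\|^2$ is $3$-Lipschitz on $\X$. Applying \eqref{eq:defect} at $z'$ therefore gives
\[
\ip v{z_k-x^*}\ge\Phi(z_k)-\Phi(x^*)\ge\mu d_k^2-\delta-3\theta/\epsilon .
\]
Insert this into \eqref{eq:one}, and use $\varphi(x^*)\le0$ and $6\eta\theta/\epsilon-\theta^2/2\le18\eta^2/\epsilon^2$. We obtain
\[
d_{k+1}^2\le(1-2\eta\mu)d_k^2+2\eta\delta+20\eta^2/\epsilon^2 .
\]
With $\eta=1/(\mu(k+1))$, multiplication by $k(k+1)$ yields
\[
k(k+1)d_{k+1}^2\le(k-1)k\,d_k^2+2k\delta/\mu+20/(\mu\epsilon)^2 .
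\]
Sum over $k\in[L]$ and divide by $L(L+1)$. Since $\hat x_{j+1}=z_{L+1}$, the lemma follows.

\subsection{Proof of Lemma~\ref{le:pot}}\label{ap:pot}
Steps (i) and (ii) apply to any convex body and any quadratic with Hessian $\lambda I$ that is positive on it.

\noindent{\bf (i)} \emph{Subtracting a constant.} Let $m=\min_K\Psi=\Psi(\hat u)$, let $0\le\alpha<m$, and put $r=1-\alpha/m$. The map $u\mapsto(1-r)\hat u+ru$ sends $K$ into $K$. By convexity, $\Psi-\alpha$ is at most $r\Psi(u)$ at the image of $u$. Therefore
\begin{equation}\label{eq:scale}
Z(K,\Psi-\alpha)\ge r^{p-\nu}Z(K,\Psi)\ge\exp(p\alpha/m)\,Z(K,\Psi).
\end{equation}
The first inequality also shows that $Z(K,\Psi-\alpha)\to\infty$ as $\alpha\uparrow m$.

\noindent{\bf (ii)} \emph{A variance bound.} On the cone $\{(w,\tau):\tau>0,\ w/\tau\in\operatorname{int}K\}$, consider the probability density proportional to $\exp(-V)$, where
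\[
V(w,\tau)=\tau\Psi(w/\tau)-(p+1)\log\tau .
\]
In the coordinates $(u,\tau)$ with $u=w/\tau$, the unnormalized density is $\tau^{\nu-1}\exp(-\tau\Psi(u))$. Its $u$-marginal is $\Gamma(\nu)\Psi^{-\nu}$, and the definition of $y$ says that $\E[w-\tau y]=\mathbf0$.

The function $\tau\Psi(w/\tau)$ equals $\lambda\|w\|^2/(2\tau)$ plus a linear function. So the Hessian form of $V$ in the direction $(\dot w,\dot\tau)$ is
\[
\frac\lambda\tau\|\dot w-u\dot\tau\|^2+(p+1)\frac{\dot\tau^2}{\tau^2},
\]
which is positive definite. A linear function $\zeta=\ip bw+b_0\tau$ has derivative $\ip b{\dot w-u\dot\tau}+\zeta\dot\tau/\tau$ in this direction. Lemma~\ref{le:BL} thus gives $\operatorname{Var}(\zeta)\le\|b\|^2\E\tau/\lambda+\E\zeta^2/(p+1)$. Consequently,
\begin{equation}\label{eq:var}
\E\zeta=0\quad\Longrightarrow\quad\E\zeta^2\le2\|b\|^2\,\E\tau/\lambda .
\end{equation}

\noindent{\bf (iii)} \emph{Adding a linear function.} For $b\in\R^p$, let $\Psi_b(u)=\Psi(u)+\ip b{u-y}+\|b\|^2/\lambda$. We claim that
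\begin{equation}\label{eq:tilt}
\Psi_b>0\text{ on }K,\qquad Z(K,\Psi_b)\le Z(K,\Psi).
\end{equation}
By (i), continuity and monotonicity, for each $s\in\R$ there is a unique $h(s)$ such that $\Psi(u)+s\ip b{u-y}+h(s)$ is positive on $K$ and has the same value of $Z$ as $\Psi$. The function $h$ is smooth by the implicit function theorem, and $h(0)=0$. Let $\E_s$ denote the expectation in (ii) for this quadratic, and put $\zeta_s=\tau(\ip b{u-y}+h'(s))$. The total unnormalized mass does not depend on $s$. Differentiating it once and twice gives
\[
\E_s\zeta_s=0,\qquad h''(s)\,\E_s\tau=\E_s\zeta_s^2 .
\]
The first identity at $s=0$ gives $h'(0)=0$. The second, with \eqref{eq:var}, gives $h''\le2\|b\|^2/\lambda$. Hence $h(1)\le\|b\|^2/\lambda$, which proves \eqref{eq:tilt}.

\noindent{\bf (iv)} \emph{The update.} On $K$ we have $\Psi^+\ge(\Psi+\Psi_{2v})/2\ge\sqrt{\Psi\Psi_{2v}}>0$. The Cauchy--Schwarz inequality and \eqref{eq:tilt} give
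\[
Z(K^+,\Psi^+)^2\le Z(K^+,\Psi)\,Z(K,\Psi)\le Z(K,\Psi)^2 .
\]
Now let $\theta>0$. Points of $K^+$ satisfy $\ip a{w-\tau y}<0$, so Lemma~\ref{le:Gr}, applied to the density in (ii), gives $Z(K^+,\Psi)\le(1-1/\mathrm e)Z(K,\Psi)$. Since $-\frac12\log(1-1/\mathrm e)>\frac15$, the first bound in \eqref{eq:drop} follows.

For the second bound, take $s=\lambda\theta/4$. On $K^+$,
\[
0<\Psi_{v+sa}\le\Psi^+-s\theta+2s^2/\lambda=\Psi^+-\lambda\theta^2/8 .
\]
By \eqref{eq:tilt}, $Z(K^+,\Psi^+-\lambda\theta^2/8)\le Z(K,\Psi)$. Apply \eqref{eq:scale} to $(K^+,\Psi^+)$ with $\alpha=\lambda\theta^2/8$.

\subsection{Proof of Theorem~\ref{th:main}}\label{ap:main}
A block contributes at most $\Delta$ to the regret and at most $\sqrt n\,\Delta$ to the violation. Since the feasible sets decrease, we may round $T$ down to a multiple of $\Delta$ at the cost of one block. If only the first stage remains, the bounds are immediate. Otherwise we work with the rounded $T$ and its index $J$.

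\noindent{\bf (i)} Put $u_j=x^*_{t_j}$ for $j\le J$ and $u_{J+1}=x_T^*$. Put $\delta_j=\delta_{t_j}(\mu_j)$ and $M_j=t_j\mu_j\|u_{j+1}-u_j\|^2$. Let $R_j$ be the regret against $u_{j+1}$ during epoch $j$, with the last epoch truncated at $T$. Telescoping the optimal values of the hindsight problems gives
\begin{equation}\label{eq:btl}
\NetReg(T)\le2\Delta+\sum_{j=0}^J\Big(R_j-t_j\big(\Phi_{t_j}(u_{j+1})-\Phi_{t_j}(u_j)\big)\Big)
\le2\Delta+\sum_{j=0}^J(R_j-M_j+t_j\delta_j),
\end{equation}
where the second inequality uses \eqref{eq:defect} and $u_{j+1}\in\cX_{t_j}$.

Each learner makes at most $2^j$ steps in epoch $j$, starting from $\hat x_j$. By Lemma~\ref{le:basic},
\[
R_j\le\frac{t_j\bar\mu_j}{10}\|\hat x_j-u_{j+1}\|^2+\frac{10\Delta}{\bar\mu_j}.
\]
For $j=0$, the first term is at most $\Delta/5$. For $j\ge1$, we have $t_j\bar\mu_j\le\min\{t_j\mu_j,\,2t_{j-1}\mu_{j-1}\}$ and
\[
\|\hat x_j-u_{j+1}\|^2\le3\big(\|u_{j+1}-u_j\|^2+\|u_j-u_{j-1}\|^2+\|u_{j-1}-\hat x_j\|^2\big).
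\]
By Lemma~\ref{le:replay}, the first term is then at most
\[
\frac3{10}M_j+\frac6{10}M_{j-1}+\frac6{10}t_{j-1}\delta_{j-1}+\frac{24\Delta}{\epsilon^2\mu_{j-1}} .
\]
Each $M_j$ receives total weight at most $9/10$, so it is cancelled in \eqref{eq:btl}. Moreover, $\sum_{j=0}^J1/\bar\mu_j\le2\sum_{j=0}^J1/\mu_j$. Including the block lost in rounding, the regret is at most $4\Delta+\sum_{j=0}^J(44\Delta/(\epsilon^2\mu_j)+2t_j\delta_j)$. This gives \eqref{eq:mainR}.

\noindent{\bf (ii)} By \eqref{eq:gd}, the values $\theta$ of one learner in epoch $j$ sum to at most $21/(\epsilon\bar\mu_j)$. By \eqref{eq:reduce}, the violation is at most $\sqrt n\,\Delta(3+84\sum_{j=0}^J1/(\epsilon\mu_j))$. This gives \eqref{eq:mainV}.

\subsection{Proof of Theorem~\ref{th:growth}}\label{ap:growth}
\noindent{\bf (i)} Let $\mu=\kappa^{2/q}2^{-\beta j}$. We claim that $\delta_{t_j}(\mu)\le2^{-(1-c)j}$. For $q=2$ the defect is zero, and for $q=\infty$ the claim is $\delta_t(\mu)\le\mu$. For $2<q<\infty$, the quantity $\mu r^2-\kappa r^q$ is positive only if $r^{q-2}<\mu/\kappa$. Hence
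\[
\delta_{t_j}(\mu)\le\mu(\mu/\kappa)^{2/(q-2)}=2^{-(1-c)j}.
\]
Thus $t_j\delta_{t_j}(\mu)\le2\Delta2^{cj}$. Since $\sum_{j\le J}2^{sj}=\cO(F(s))$, Theorem~\ref{th:main} gives \eqref{eq:growth}.

\noindent{\bf (ii)} The functions of the rounds $[t_j]$ reach all agents by round $t_j+\Delta$, so \eqref{eq:tune} is an admissible input. The set in \eqref{eq:tune} contains the value of $\mu$ from (i). It also contains $2^{-j/2}$, because $\delta_t(\mu)\le\mu$. Hence $1/\mu_j=\cO(2^{j\min\{\beta,1/2\}})$. By construction, $t_j\delta_{t_j}(\mu_j)\le2\Delta\max\{2^{cj},1/\mu_j\}$. Apply Theorem~\ref{th:main} again.

\subsection{Proof of Theorem~\ref{th:dim}}\label{ap:dim}
As in Appendix~\ref{ap:main}, the first stage and an incomplete last block cost at most three blocks in total. Fix one learner, and call a pass through its while loop a \emph{centroid step}. The set $K$ always contains the ball of radius $\epsilon$ around $x_s$. A doubling of $\lambda$ lowers $\Psi$ on $K$ by an amount in $[0,2\lambda]$, so it leaves at least half of $\Psi$. By Lemma~\ref{le:pot}, $\Psi$ stays positive on $K$ after the first addition of $3L^c$. An epoch with $H=L^c$, such as epoch $0$, therefore has no centroid step. So centroid steps occur only when $H=L/\sqrt p$.

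\noindent{\bf (i)} \emph{Curvature.} Whenever a centroid is computed,
\begin{equation}\label{eq:lam}
L^c/2\le\lambda\le3H/2 .
\end{equation}
Indeed, $H$ is nondecreasing, a reset gives $\lambda=H$, and a doubling requires $4\lambda<3H$. This proves the upper bound. At the start of an epoch, $\Psi\ge3L^c$ on $K$. The doublings before the first centroid lower $\Psi$ by at most twice the resulting $\lambda$, and they end with $\min_K\Psi<4\lambda$. Hence $4\lambda>3L^c-2\lambda$. Later centroid steps do not decrease $\lambda$, which proves the lower bound.

\noindent{\bf (ii)} \emph{Regret.} Let $A$ be the sum of the constants $3L^c$ and $2/\lambda$ added so far. By \eqref{eq:lam} and $c\ge1/2$, an epoch adds at most $3L^c+4L^{1-c}\le7L^c$. Thus $A\le24L^c$ in the epoch of length $L$. Let $U\subseteq K\cap\X$ be the set of $u\in\X$ with $\varphi_k(u)\le0$ for all past steps $k$, and put
\[
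Q(u)=A+\sum_k\ip{v_k}{u-y_k}.
\]
We show by induction that $Q\ge\Psi$ on $U$ outside the gradient steps, and that $Q\ge0$ on $U$ always. The addition of $3L^c$ and the centroid update change $Q$ and $\Psi$ equally, and a doubling only lowers $\Psi$. When the gradient steps begin, $Q\ge3H$ on $U$. By \eqref{eq:gd}, they lower $Q$ by at most $H/2+L/H\le3H/2$. What remains is at least $3H/2$, which dominates the reset value of $\Psi$ on $\X$. This completes the induction.

Now take $u=x_T^*$ and use \eqref{eq:reduce} for both learners. The regret is at most $3\Delta+48\Delta2^{cJ}$, which proves \eqref{eq:dimR}. Since $x_s\in U$, $\|x_s-y_k\|\le3$, and fewer than $2L$ steps have been made, we also have
\begin{equation}\label{eq:psis}
\Psi(x_s)\le30L\quad\text{at every centroid step.}
\end{equation}

\noindent{\bf (iii)} \emph{The potential during a run.} A \emph{run} is a maximal sequence of consecutive centroid steps up to time $T$. It starts at the beginning of an epoch, just after a reset, so each epoch meets at most one run. Consider a run that meets $E$ epochs. Let $H_0$ and $H_1\le2^{E-1}H_0$ be the values of $H$ in its first and last epochs.

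Initially $\Psi(u)\ge\frac{H_0}2(1+\|u\|^2/2)$ and $\lambda\ge H_0/2$. Hence the initial value of $Z$ satisfies
\begin{equation}\label{eq:Zup}
Z_{\rm first}\le\Big(\frac2{H_0}\Big)^\nu(2\pi)^{p/2}\frac{\Gamma(\nu-p/2)}{\Gamma(\nu)}
\le\Big(\frac2{H_0}\Big)^\nu\Big(\frac{2\pi}p\Big)^{p/2}.
\end{equation}
Here we used $\Gamma(x+s)\ge(x-1)^s\Gamma(x)$, a consequence of log-convexity. By \eqref{eq:lam}, the run has at most $E+1$ doublings, and each multiplies $Z$ by at most $2^\nu$. Adding $3L^c$ does not increase $Z$.

Consider the moment when the last centroid of the run is computed. Let $a_1,\dots,a_N$ be the vectors of the earlier steps of the run with $\theta>0$. There is $\hat u\in K\cap\X$ with $\Psi(\hat u)<3H_1$. Put $u'=(1-p^{-1/2})\hat u+p^{-1/2}x_s$ and $b=\epsilon/\sqrt p$. Then $\varphi_k(u')\le-b$ for these $N$ steps, and $\Psi(u')\le33H_1$ by \eqref{eq:psis}. The symmetric set
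\[
P=\{z\in[-b,b]^p:|\ip{a_k}z|\le b,\ \forall k\in[N]\}
\]
lies in $\mathbb B^p$ and satisfies $u'+P\subseteq K$. By symmetry and \eqref{eq:lam}, the mean of $\Psi$ over $u'+P$ is at most $34H_1$.

Let $Y$ be a centered Gaussian vector with covariance $s^2I$, where $s^2=\epsilon^2/(2(p+N))$. By Lemma~\ref{le:Si}, Chebyshev's inequality, and $1-x\ge4^{-x}$ on $[0,1/2]$,
\[
\Pr(Y\in P)\ge\Big(1-\frac p{2(p+N)}\Big)^{p+N}\ge2^{-p}.
\]
The density of $Y$ is at most $(2\pi s^2)^{-p/2}$, so $\vol P\ge2^{-p}(2\pi s^2)^{p/2}$. Jensen's inequality now gives
\begin{equation}\label{eq:Zlow}
Z_{\rm last}\ge(34H_1)^{-\nu}\Big(\frac{2\pi}p\Big)^{p/2}\Big(\frac{\epsilon^2}{8(1+N/p)}\Big)^{p/2}.
\end{equation}

Let $W$ be the total decrease of $\log Z$ in the updates of all steps of the run but the last. By \eqref{eq:Zup} and \eqref{eq:Zlow},
\[
W\le\nu\log(68\cdot4^E)+\frac p2\log\frac8{\epsilon^2}+\frac p2\log\Big(1+\frac Np\Big).
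\]
Lemma~\ref{le:pot} gives $N\le5W$. Since $\log(1+x)\le1+x/5$, the last term is at most $p/2+W/2$. Hence $W\le C_1pE/\epsilon$ for an absolute constant $C_1$.

\noindent{\bf (iv)} \emph{Violation.} Set aside the last step of the run, and each step after which $\lambda$ doubles before the next centroid. There are at most $E+2$ of these, each with $\theta\le1$. Every other step has $\min_{K^+}\Psi^+<4\lambda$. If it has $\theta>0$, then by \eqref{eq:drop} it contributes at least $\max\{1/5,p\theta^2/32\}\ge\sqrt p\,\theta/13$ to $W$. So the values $\theta$ in the run sum to at most $13W/\sqrt p+E+2\le C_2E\sqrt p/\epsilon$.

By \eqref{eq:gd}, the gradient steps of an epoch contribute at most $5L/(\epsilon H)$. We have $L/H=\min\{L^{1-c},\sqrt p\}$, and this equals $\sqrt p$ in every epoch that meets a run. Therefore, with an absolute constant $C_3$,
\begin{align*}
\sum_k\theta_k&\le\frac{C_3}\epsilon\sum_{j=0}^J\min\{2^{(1-c)j},\sqrt p\}
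\le\frac{C_3}\epsilon\int_0^{J+1}\frac{2\sqrt p\;2^{(1-c)s}}{\sqrt p+2^{(1-c)s}}\,ds\\
&\le\frac{3C_3\sqrt p}{(1-c)\epsilon}\log\Big(1+\frac{(T/\Delta)^{1-c}}{\sqrt p}\Big).
\end{align*}
Together with \eqref{eq:reduce}, this proves \eqref{eq:dimV}. The three extra blocks are absorbed because $\sqrt p\log(1+1/\sqrt p)\ge\log2$.

\subsection{Proof of Theorem~\ref{th:lower}}\label{ap:lower}
Using a fresh coordinate for each violation is a standard device in high-dimensional lower bounds; compare \cite{sv24}. The geometric phases, enforced by the threat of freezing the constraints, follow the movement lower bound of \cite{sarkar}.

Let $\mathcal G_t$ be complete in the first round of each block and have no edges otherwise. This network has latency $\Delta$, and with uniform weights it also satisfies the graph assumption of \cite{yi23}. In each block, all agents receive the same loss $\ell\ge0$ in all rounds. All constraints are identically $-1$, except that in an \emph{attacked} block the first $\lfloor n/2\rfloor$ agents receive a common affine constraint $g$.

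The decisions of the other agents within the block do not depend on $g$. Call these decisions \emph{blind}. Since the algorithm is deterministic, the adversary can compute them before choosing $g$. Fix a threshold $h>0$. A block is \emph{quiet} if fewer than half of its blind decisions satisfy $\ell\le h$. Otherwise it is attacked, with a constraint satisfying $g\ge h$ on at least half of the blind decisions that have $\ell\le h$. There are at least $n\Delta/2$ blind decisions, and $\lfloor n/2\rfloor\ge n/3$. Hence:
\begin{itemize}
\item a quiet block has network loss at least $\Delta h/4$;
\item an attacked block adds at least $\sqrt n\,\Delta h/14$ to $\CCV$.
\end{itemize}
Once the planned attacks are finished, the last loss is repeated with trivial constraints. Each family consists of all sequences formed from the losses and constraints listed for it. Unused coordinates are fixed at zero.

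\emph{Phases.} In (i) and (ii), phase $j$ uses a loss $\ell_j$ and ends with its $d$-th attack, where $d\le R/(\Delta h)$. Until it ends, there will be a feasible point with $\ell_j=0$ and $\ell_{j'}\le64h$ for all $j'<j$. Let $b_j$ be the number of blocks up to the end of phase $j$ or the horizon, whichever comes first, and let $b_0=0$.

Suppose that phase $j$ has had $N$ quiet blocks so far. If the adversary kept $\ell_j$ and made no further attack, the regret at time $T$ would be at least $N\Delta h/4-64h\Delta b_{j-1}$. This is at most $R$, so $N\le256b_{j-1}+4R/(\Delta h)$. It follows that $b_j\le257b_{j-1}+5R/(\Delta h)$, and hence $\Delta b_j<257^jR/h$. Therefore
\[
M=\lfloor\log_{257}(h\chi)\rfloor
\]
phases are completed before the horizon, and
\begin{equation}\label{eq:phases}
\CCV(T)\ge\sqrt n\,\Delta\,hdM/14 .
\end{equation}

Let $r=\lfloor p/3\rfloor\ge8\log\log\chi$. By Hoeffding's inequality, a given vector in $\{\pm r^{-1/2}\}^r$ has inner product above $1/2$ with at most a fraction $\exp(-r/8)$ of these vectors. Greedy selection thus gives at least $\exp(r/8)\ge\log\chi\ge M$ unit vectors $e_j\in\R^r$ with pairwise inner products at most $1/2$.

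\noindent{\bf (i)} Let $d=\min\{r,\lfloor(\chi/514)^2\rfloor\}$ and $h=1/(2\sqrt d)$. Then $d\le R/(\Delta h)$, because $\sqrt d\le\chi\le R/\Delta$. Write $x=(x_0,y,z)\in\X=[0,1]\times\mathbb B^r\times\mathbb B^d$. The loss in phase $j$ and the constraint of its $k$-th attack are
\[
\ell_j(x)=x_0+8h(1-\ip{e_j}y),\qquad g(x)=2h-s_kz_k-\ell_j(x).
\]
The sign $s_k\in\{\pm1\}$ is chosen so that $s_kz_k\le0$ for at least half of the blind decisions with $\ell_j\le h$. These decisions have $g\ge h$. The point $(1,\mathbf0,\mathbf0)$ is a Slater point with margin $1$.

Let $s$ collect the signs used so far in phase $j$, with zeros elsewhere. The point $(0,e_j,2hs)\in\X$ has $\ell_j=0$ and satisfies the constraints of phase $j$. For $j'<j$ it has $\ell_{j'}\in[4h,16h]$, so it satisfies the earlier constraints too. Since $h\chi\ge257$, \eqref{eq:phases} gives
\[
\CCV(T)=\Omega\big(\sqrt n\,\Delta\sqrt d\,\log(1+\chi/\sqrt d)\big).
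\]
If $d=r$, the claim follows from $p/5\le d\le p$. Otherwise $\sqrt d$ is of order $\chi$, and the claim follows from $\sqrt p\log(1+\chi/\sqrt p)\le\chi$.

\noindent{\bf (ii)} Take $\X=\mathbb B^r$, $d=1$, $h=1/16$, $\ell_j(x)=\|x-e_j\|^2$, and $g(x)=\ip{e_j}x-1/2$. If $\ell_j(x)\le h$, then $g(x)\ge1/4$. The origin is a Slater point with margin $1/2$. Until phase $j$ ends, $e_j$ is feasible, and its earlier losses are at most $4=64h$. Since $h\chi\ge257$, the claim follows from \eqref{eq:phases}.

\noindent{\bf (iii)} Let $h=32/\chi$ and $d=\lfloor(h/8)^{2/q}/(4h^2)\rfloor$. Then $1\le d\le\chi^{2-2/q}/4\le T/(4\Delta)$ and $d+1\le p$. For $x=(x_0,z)\in\X=[0,1]\times\mathbb B^d$, use one loss and $d$ attacks:
\[
\ell(x)=x_0+\|x\|^q,\qquad g(x)=2h-s_kz_k-x_0,
\]
with signs chosen as in (i). The point $(1,\mathbf0)$ is a Slater point with margin at least $1/2$. The function $\|x\|^q$ exceeds its linearization at any $x'$ by at least $2^{2-q}\|x-x'\|^q$ \cite{nesterov}. Hence Assumption~\ref{as:growth} holds with $\kappa=2^{2-q}$.

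The point $(0,2hs)$ is feasible, and its loss per round is at most $(4h^2d)^{q/2}\le h/8$. If fewer than $d$ attacks occurred, at least three quarters of the blocks would be quiet. The regret would then be at least $3Th/16-Th/8=2R$, a contradiction. Therefore $\CCV(T)\ge\sqrt n\,\Delta\,hd/14=\Omega(\sqrt n\,\Delta\chi^{1-2/q})$.

\end{document}
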